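# A Short Proof of Exponential Tracking for the Four-DOF Lagrangian Attitude Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espíndola and Tang described the rotation of a spacecraft by a four degrees of freedom (DOF) Lagrangian model in the quaternion. Their main theorem states that a Slotine–Li controller makes this model track any desired attitude exponentially. This paper gives a short proof that needs none of their lemmas. In the moving frame of the quaternion the inertia is constant, and the energy balance reduces to the product rule. For motions on the unit sphere, the setting of the original proof, this yields the same uniform exponential stability for all positive definite gains. The argument also covers motions that leave the sphere, and hence every initial velocity in $\mathbb R^4$, provided the Coriolis matrix is given there by the second of the two expressions in the original paper. The two expressions agree along motions on the sphere, and the first permits finite escape outside it. The theorem concerns the model driven by the full four-dimensional torque. An explicit solution shows that its conclusion can fail when only the three physical components are applied.

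*Key words:* Attitude control; Unit quaternions; Lagrangian systems; Exponential tracking.

## 1 Introduction

Energy-based tracking control of mechanical systems rests on two structural facts: the inertia matrix $D$ has uniform positive bounds, and $\dot D-2C$ is skew-symmetric, where $C$ is the Coriolis matrix. Under these conditions the controller of Slotine and Li [2] is exponentially stable [3]. For a new model, most of the work lies in verifying the two conditions.

Espíndola and Tang [1] followed this route for a 4-DOF model of a rigid spacecraft. Their main result, [1, Theorem 5], asserts exponential tracking under state feedback for all $q(0)\in\mathcal S^3$ and $\dot q(0)\in\mathbb R^4$. Its proof has three stages. A block computation determines when a product of two quaternion matrices is skew-symmetric [1, Lemma 1 and Appendix A]. That criterion is applied to an expansion of $\dot D-2C$ [1, Lemma 2 and Appendix B]. A weight in a two-term Lyapunov function is then chosen to make an $8\times 8$ matrix positive definite. Throughout, the motion is taken to remain on $\mathcal S^3$.

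This paper replaces the first two stages by one substitution, and the third by the usual estimate for a stable linear filter. The substitution does not require a unit quaternion. This matters because the controlled model can leave the sphere, even when it starts from rest.

### 1.1 Related works

The shortest earlier argument known to the author is the cascade form of the Slotine–Li analysis, which treats the combined error $s$ first and the position error afterwards; see [4] and [5, Section 2.3]. Espíndola and Tang use its first step for a related controller in [6, Lemma 5]. It dispenses with the weight, but still takes the skew symmetry from [1]. The filter estimates below belong to this classical argument.

Choosing velocities in which the inertia is constant is also an old idea in robot dynamics [7]. Wensing and Slotine [8] identify the skew symmetry with metric compatibility of a connection, and study how Coriolis matrices transform with the velocities. The substitution below is an instance of these ideas. The expression for $C$ that suits it already occurs in [1, Appendix C], where it serves the adaptive designs.

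Attitude dynamics are extended from the sphere to the surrounding space in a different way in [9]. The obstruction to global stabilization of the physical spacecraft by continuous feedback is due to Bhat and Bernstein [10], and is recalled for this model in [6, Remark 6].

### 1.2 Contributions

1. The conclusion obtained in [1, Theorem 5] for motions on $\mathcal S^3$ is proved directly from the definitions, with the same freedom in the inertia, the gains and the desired trajectory. The only facts used about the quaternion matrix are its linearity and the orthogonality relation (3).
2. With the Coriolis matrix of [1, Appendix C], the same proof gives exponential tracking for every $\dot q(0)\in\mathbb R^4$, without assuming that the motion stays on $\mathcal S^3$. Existence and uniqueness of these solutions, which [1] does not discuss, are established separately.
3. Two broader readings of the theorem are shown to be false. One keeps the first expression for the Coriolis matrix outside the sphere. The other applies only the physical part of the torque.

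The hybrid and adaptive extensions in [1] are not considered.

### 1.3 Organization

Sections 2 and 3 recall the rigid body and its 4-DOF model. Section 4 contains the tracking theorem and its complete proof (Theorem 1), followed by the existence statement (Proposition 3). Section 5 gives three exact examples, and Section 6 concludes. Proposition 3 is proved in Appendix A.

### 1.4 Notations

The Euclidean norm is $\|\cdot\|$, and $\mathcal S^3$ is the unit sphere of $\mathbb R^4$. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. For $u\in\mathbb R^3$, $S(u)$ is the skew-symmetric matrix of $v\mapsto u\times v$. Statements and equations of [1] are numbered as in its arXiv version.

## 2 Rotational Dynamics of a Rigid Body

A body with inertia $M=M^T>0$, attitude $q\in\mathcal S^3$, angular velocity $\omega$ and applied torque $\tau$ obeys

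$$
M\dot\omega=S(M\omega)\omega+\tau,\qquad \dot q=\tfrac12J(q)\omega. \tag{1}
$$

Here $J(x)$ consists of the last three columns of

$$
Q(x)=[\,x\;\;J(x)\,]=
\begin{bmatrix}
x_0&-x_1&-x_2&-x_3\\
x_1&x_0&-x_3&x_2\\
x_2&x_3&x_0&-x_1\\
x_3&-x_2&x_1&x_0
\end{bmatrix}. \tag{2}
$$

By inspection, the columns are mutually orthogonal and have length $\|x\|$. Hence

$$
Q^T(x)Q(x)=Q(x)Q^T(x)=\|x\|^2I_4,\qquad x\in\mathbb R^4. \tag{3}
$$

Along a curve $q(t)$, write $Q=Q(q)$. By linearity, $\dot Q=Q(\dot q)$.

## 3 The 4-DOF Lagrangian Dynamics

Fix $m_0>0$ and let $M_0=\operatorname{diag}(m_0,M)$. The model of [1] is

$$
D(q)\ddot q+C(q,\dot q)\dot q=\bar\tau, \tag{4}
$$

where, with $\omega=2J^T(q)\dot q$,

$$
D=QM_0Q^T,\qquad N=J(q)S(M\omega)J^T(q), \tag{5}
$$

$$
C=-D\dot QQ^T-N. \tag{6}
$$

The matrix $N$ is skew-symmetric because $S(M\omega)$ is. Along a motion on $\mathcal S^3$, differentiating $QQ^T=I_4$ gives $-\dot QQ^T=Q\dot Q^T$. Since also $DQ=QM_0$, expression (6) becomes

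$$
C=QM_0\dot Q^T-N. \tag{7}
$$

Expressions (6) and (7) are equations (11) and (C.3) of [1]. They define the same model for motions on the sphere. **For all other motions, $C$ is understood to be (7).** Section 5.2 shows that (6) cannot be used for them.

The spacecraft (1) corresponds to the tangential inputs $\bar\tau=\frac12J(q)\tau$. As in the statement and proof of [1, Theorem 5], the controller below is inserted in (4) as a full vector of $\mathbb R^4$.

## 4 Attitude Tracking

### 4.1 Control Objectives

Let $q_d:[0,\infty)\to\mathcal S^3$ be twice differentiable. In [1] its sign is chosen at $t=0$; either sign is allowed here. Given symmetric positive definite gains $\Lambda,K_s\in\mathbb R^{4\times4}$, define

$$
e=q-q_d,\qquad \dot q_r=\dot q_d-\Lambda e,\qquad s=\dot q-\dot q_r=\dot e+\Lambda e. \tag{8}
$$

The objective is exponential decay of $e$ and $\dot e$. The estimates involve the constants

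$$
\underline m=\lambda_{\min}(M_0),\qquad \bar m=\lambda_{\max}(M_0),\qquad \lambda=\lambda_{\min}(\Lambda),\qquad \mu=\lambda_{\min}(K_s)/\bar m .
$$

### 4.2 State-feedback Controller

The control law of [1] is

$$
\bar\tau=D(q)\ddot q_r+C(q,\dot q)\dot q_r-K_ss. \tag{9}
$$

A *solution* is a twice differentiable curve $q:[0,\infty)\to\mathbb R^4$ that satisfies (4) and (9).

**Theorem 1 (State-feedback controller).** *Let $0<\gamma<\min\{\lambda,\mu\}$. Consider a solution of the closed loop (4), (9), with $C$ as in (7), from any $q(0)\in\mathcal S^3$ and $\dot q(0)\in\mathbb R^4$. There is a constant $c$, depending on the solution, such that for all $t\ge0$*

$$
\|s(t)\|\le c\exp(-\gamma t),\qquad 
\|e(t)\|\le\Big(\|e(0)\|+\frac{c}{\lambda-\gamma}\Big)\exp(-\gamma t). \tag{10}
$$

*In particular, $q\to q_d$ and $\dot q\to\dot q_d$ exponentially. If the solution stays on $\mathcal S^3$, so that (6) and (7) coincide, one may take $c=\sqrt{\bar m/\underline m}\,\|s(0)\|$.*

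**Proof.** Put $z=Q^Ts$. Subtracting (9) from (4) and using the product rule gives

$$
-K_ss=D\dot s+Cs=QM_0\big(Q^T\dot s+\dot Q^Ts\big)-Ns=QM_0\dot z-Ns .
$$

Multiply by $s^T$, and note that $s^TQ=z^T$ and $s^TNs=0$. For $V=z^TM_0z$ the result is

$$
\dot V=-2s^TK_ss. \tag{11}
$$

By (3), $\|z\|=\|q\|\,\|s\|$. Therefore

$$
\underline m\,\|q\|^2\|s\|^2\le V,\qquad \|q\|^2\,\dot V\le-2\mu V. \tag{12}
$$

Variation of constants in $\dot e=-\Lambda e+s$ gives

$$
\|e(t)\|\le\exp(-\lambda t)\|e(0)\|+\int_0^t\exp\big(-\lambda(t-r)\big)\|s(r)\|\,dr. \tag{13}
$$

Thus the first bound in (10) implies the second, and the two together bound $\dot e=s-\Lambda e$. Only the first remains to be shown.

*On the sphere.* With $\|q\|=1$, (12) gives $\underline m\|s(t)\|^2\le V(t)\le\bar m\|s(0)\|^2\exp(-2\mu t)$, which is the required bound.

*In general.* Since $V\ge0$, (11) shows that $s$ is square integrable. Then $e\to0$ by (13): split the integral at $t/2$ and apply the Cauchy–Schwarz inequality to each part. Hence $\|q\|\to1$, so $1/2\le\|q\|^2\le\mu/\gamma$ after some time $t_1$. From then on, (12) gives $\dot V\le-2\gamma V$ and $\|s\|^2\le2V/\underline m$. Since $s$ is bounded on $[0,t_1]$, the bound follows. $\square$

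**Remark 2 (Comparison with earlier proofs).** On the sphere, the bounds (10) are linear in the initial errors, with coefficients independent of $q_d$. They therefore hold from any initial time. This is the uniform exponential stability of $(e,s)=0$ obtained in [1]. The last paragraph of the proof treats motions that the argument of [1] does not cover.

The function $V$ equals the classical energy $s^TDs$. The simplification lies in differentiating it as a quadratic form in $z$ with a constant matrix. No expression for $\dot D$ is formed, and the algebraic identities for $J$, the skew-symmetry criterion for $Q(y)Q^T(x)$ and the weighted Lyapunov function are not needed.

### 4.3 Existence of Solutions

The following complement is not used in the proof of Theorem 1. It requires an argument because $D$ vanishes at $q=0$.

**Proposition 3 (Existence and uniqueness).** *With $C$ as in (7), the closed loop (4), (9) has exactly one solution for each $q(0)\in\mathcal S^3$ and $\dot q(0)\in\mathbb R^4$.*

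**Proof.** The argument is given in Appendix A. $\square$

## 5 Examples

Three examples explain the formulation of Theorem 1. In each of them $M_0=K_s=I_4$, $\Lambda=2I_4$ and $q_d\equiv[1,0,0,0]^T$.

### 5.1 Example 1: the closed loop leaves the sphere

Take $q(0)=[0,1,0,0]^T$ and $\dot q(0)=0$. With either expression for $C$, equations (4) and (9) give $\ddot q(0)=-2(q(0)-q_d)$. The second derivative of $\|q\|^2$ at $t=0$ is then $-4$. A statement about all initial conditions must therefore include motions outside $\mathcal S^3$.

### 5.2 Example 2: finite escape with expression (6)

Suppose that (6) is used outside the sphere. For $q=x(t)q_d$ and $v=\dot x$, one has $D=x^2I_4$, $N=0$ and $C=-x^3vI_4$. The closed loop reduces to

$$
\dot v=(xv-x^{-2})(v+2x-2)-2v .
$$

In the region $x\ge1$, $v\ge6$, this gives $\dot v\ge v^2-3v\ge v^2/2$, so the region is forward invariant. The motion with $q(0)=q_d$ and $\dot q(0)=6q_d$ escapes no later than $t=1/3$.

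### 5.3 Example 3: applying only the physical torque

For implementation, [1] applies $\tau=2J^T(q)\bar\tau$ to the spacecraft (1). This discards the normal component of (9) and produces a different closed loop. With the present data,

$$
\tfrac12\tau=\frac{d}{dt}\big(J^T\dot q_r\big)-S(\omega)J^T\dot q_r-J^Ts,\qquad J=J(q).
$$

Let $q=[\cos\theta,\sin\theta,0,0]^T$ and $u=[1,0,0]^T$. Then

$$
\omega=2\dot\theta u,\qquad J^T\dot q_r=-2\sin\theta\,u,\qquad J^Ts=\sigma u,
$$

where $\sigma=\dot\theta+2\sin\theta$. Equation (1) reduces to $\dot\sigma=-\sigma$. For $\theta(0)=0$ and $\dot\theta(0)=2\pi$, this reads

$$
\dot\theta+2\sin\theta=2\pi\exp(-t). \tag{14}
$$

For $t>0$, set

$$
x=\pi\exp(-t),\qquad w=\frac1x-\cot x,\qquad \theta=\pi-2\arctan w .
$$

Then $\dot w=2w-x(1+w^2)$ and $\sin\theta=2w/(1+w^2)$, which verify (14). As $t\downarrow0$, $w\to+\infty$ and $\theta\to0$. As $t\to\infty$, $w\to0$ and $\theta\to\pi$.

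Thus the spacecraft started at $q(0)=q_d$ with $\omega(0)=4\pi u$ tends to $-q_d$. This limit represents the desired orientation, but $\|e\|\to2$. The conclusion $q\to q_d$ for all initial conditions therefore does not carry over to the projected torque, in agreement with [10].

## 6 Conclusions

The substitution $z=Q^T(q)s$ reduces the state-feedback theorem of [1] to the product rule and a stable linear filter. It recovers the uniform estimate for motions on the unit sphere without preliminary lemmas. With the Coriolis matrix (7) and the full generalized torque, it also gives exponential tracking from every initial attitude and every initial velocity in $\mathbb R^4$. That conclusion can fail if (6) is used outside the sphere or if the torque is projected.

## Appendix A. Proof of Proposition 3

In the variables $(q,s)$ the closed loop is

$$
\dot q=\dot q_r+s,\qquad D\dot s=-(C+K_s)s. \tag{A.1}
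$$

Where $q\ne0$, the matrix $D$ is invertible, and (A.1) is an ordinary differential equation that is continuous in $t$ and locally Lipschitz in $(q,s)$. Let $[0,T)$ be the interval of its unique maximal solution in that region. If $T=\infty$ there is nothing to prove, so assume $T<\infty$. Relations (11)–(13) hold on $[0,T)$.

*The quaternion tends to zero.* By (11), $z$ is bounded and $s$ is square integrable. By (13), $e$ is bounded, and hence so is $\dot q_r$. Thus $\dot q$ is square integrable, and $q$ has a limit at $T$. If this limit were nonzero, $\|s\|=\|z\|/\|q\|$ would be bounded and the solution could be continued. The limit is therefore zero, and

$$
\|q(t)\|^2\le(T-t)\int_t^T\|\dot q(r)\|^2dr=o(T-t). \tag{A.2}
$$

*The combined error tends to zero.* By (A.2), $\int_0^T\|q\|^{-2}dt=\infty$, so (12) gives $V\to0$ as $t\uparrow T$. Consequently

$$
|q^T\dot q|\le\|z\|+\|q\|\,\|\dot q_r\|\to0 .
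$$

Let $W=V/\|q\|^2\ge\underline m\|s\|^2$. For $t$ near $T$, (12) and (A.2) give

$$
\dot W\le-\frac{2(\mu+q^T\dot q)}{\|q\|^2}\,W\le-\frac{4W}{T-t}.
$$

Hence $W/(T-t)^4$ is nonincreasing near $T$, and $\|s(t)\|=O\big((T-t)^2\big)$.

*Continuation.* For $t\ge T$, set $s(t)=0$ and $e(t)=\exp(-\Lambda(t-T))\,e(T)$. Then $s$ is differentiable at $T$ with $\dot s(T)=0$, and $\dot e=-\Lambda e+s$ holds for all $t\ge0$. The curve $q=q_d+e$ is therefore twice differentiable and satisfies (A.1) on $[0,\infty)$.

*Uniqueness.* Any solution with the same initial data agrees with this one on $[0,T)$, and so has $V(T)=0$. Since $V\ge0$, (11) forces $s=0$ for $t\ge T$, which determines $e$. $\square$
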